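# Sharp Discretization of Arbitrary Spectral Masks with Applications to Exchange Methods for FIR Filter Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral mask is often enforced at finitely many frequencies, chosen either in advance or by an exchange method. We determine how many frequencies are needed in the worst case when violations are measured relative to the local width of the mask. Every bounded two-sided mask whose width is bounded away from zero has a grid of $O(n/\sqrt{\epsilon})$ frequencies that enforces it to tolerance $\epsilon$ for all filters of order $n$. The constant is large but absolute: it does not depend on the number of bands, the dynamic range or the smoothness of the mask. The same bound holds, for any objective and side constraints, on the number of steps of an exchange method that keeps its earlier frequencies and adds one with at least half the worst violation. For a fixed number $d$ of frequency variables both bounds become $O((n/\sqrt{\epsilon})^d)$, and a flat mask shows that this order is optimal. We deduce a convergence rate for the first Remez algorithm that is independent of the target function and the weight. For masks that confine a complex-coefficient response to arbitrary discs, the worst-case grid size is larger, namely $\Theta(n^d\epsilon^{-(d+1)/2})$ for small $\epsilon$.

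**Keywords:** FIR digital filter design; spectral masks; semi-infinite programming; exchange methods; discretization

## I. Introduction

Many specifications for a finite impulse response (FIR) filter of order $n$ can be written as

$$L(\theta)\le R(\theta)\le U(\theta)\qquad\text{for all }\theta\in\Omega. \tag{1}$$

Here $\Omega$ is a set of frequencies and $R$ is a real trigonometric polynomial of degree at most $n$, such as the power spectrum of the filter or the amplitude response of an odd-length symmetric filter. Davidson, Luo and Sturm [1] showed that when $L$ and $U$ are piecewise trigonometric polynomials, (1) is equivalent to a system of linear matrix inequalities (LMIs), with a few inequalities for each piece. They were motivated by the weaknesses of two older techniques. Discretization imposes (1) on a grid whose size and safety margin are set heuristically. Exchange methods adapt the grid to the current design, but their convergence is hard to guarantee and they accommodate side constraints awkwardly. Both techniques remain in wide use, and recent examples in which dense grids miss violations appear in [2, 3].

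That discussion suggests a question. How many frequencies does a mask really need, and does the number grow with the complexity of the mask? One might expect it to. A mask may have many bands and deep notches, and its bounds may be so irregular that knowing (1) at one frequency says nothing about its neighbours.

The estimates of which we are aware depend on the mask or are exponential in $n$. For real filters and a piecewise constant mask with $b$ bands, Chebyshev points in each band give relative tolerance $\epsilon$ with $O(bn/\sqrt\epsilon)$ frequencies [4]. Second-order discretization rates are known for smooth semi-infinite programmes, with constants that depend on the data [5]. The method that repeatedly adds the most violated constraint converges under general conditions [6, 7], but the standard bound on its number of steps is exponential in the number of variables [8]. The theorems of Dudley [9] and of Bronshtein and Ivanov [10] on polyhedral approximation need no smoothness, and they have greedy counterparts [11]. However, when they are applied to the feasible set of (1), the exponent of $1/\epsilon$ grows with $n$.

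A related literature treats *norming sets*, which correspond to the mask $U=-L=1$ at a fixed tolerance. In $d$ variables, $O((n\log n)^d)$ points suffice on any compact set [12]. The logarithm has been removed for convex bodies [13], for uniformly perfect subsets of the line [14] and for quasicircles [15]. These results do not treat independent upper and lower bounds, nor the frequencies that an optimization algorithm selects.

In this paper we show that the complexity of the mask plays no role in the worst-case count. We work on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, which also covers multidimensional filters and planar arrays. A *mask* consists of a nonempty set $\Omega\subseteq\mathbb T^d$ and bounded real functions $L$ and $U$ on $\Omega$ whose *width* $W=U-L$ has a positive infimum. No continuity is assumed. The *violation* of the mask by $R$ is

$$V(R,\theta):=\frac{\max\{R(\theta)-U(\theta),\ L(\theta)-R(\theta),\ 0\}}{W(\theta)},\qquad V(R):=\sup_{\theta\in\Omega}V(R,\theta). \tag{2}$$

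Let the degrees of $R$ be at most $n_1,\dots,n_d\ge1$. Our main result (Theorem 3) concerns any process that produces a polynomial meeting the mask at all previously chosen frequencies, and then chooses a frequency with at least half the worst violation. For $0<\epsilon\le1$, the chosen violation can be $\epsilon$ or more at no more than

$$N^*(\epsilon):=C_d\,n_1\cdots n_d\,\epsilon^{-d/2} \tag{3}$$

steps, where $C_d$ depends only on $d$. It follows (Corollary 1) that for $\epsilon<1/2$ every mask has a grid $X\subseteq\Omega$ of at most $N^*(\epsilon)$ frequencies such that

$$L(\theta)+\epsilon W(\theta)\le R(\theta)\le U(\theta)-\epsilon W(\theta)\qquad\text{for all }\theta\in X \tag{4}$$

implies (1) exactly. The order of (3) is optimal jointly in the degrees and the tolerance (Theorem 4). In Section V we apply the bound to design algorithms, and we show that constraints on both magnitude and phase cost a further factor of order $\epsilon^{-1/2}$ in the worst case (Theorem 5).

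The proof compares the growth of two Gram determinants along an infinite sequence that repeats the chosen frequencies, lowering the constraints a little on each pass. Three of its ingredients come from elsewhere. Barvinok [16] used Chebyshev polynomials to gain a square root in polyhedral approximation. Bos and Vianello [17] built norming sets from reproducing kernels. Tracking a determinant under rank-one updates is a standard device in online algorithms (e.g., [18]).

We use the following notation. Matrices and coefficient and degree vectors are bold, $\mathrm j=\sqrt{-1}$, and logarithms are natural. We write $\boldsymbol n=(n_1,\dots,n_d)$ and $\Pi=n_1\cdots n_d$. Degree bounds are understood coordinatewise, as is $e^{\mathrm j\theta}\in\mathbb C^d$. The space of real trigonometric polynomials of degree at most $\boldsymbol n$ is $\mathcal T(\boldsymbol n)$. For $P\in\mathcal T(\boldsymbol n)$, we let $\tilde P$ be the algebraic polynomial of degree at most $2\boldsymbol n$ with $\tilde P(e^{\mathrm j\theta})=e^{\mathrm j\boldsymbol n^{\mathrm T}\theta}P(\theta)$. For an algebraic polynomial $F$, the Euclidean and $\ell_1$ norms of its coefficient vector are $\|F\|$ and $\|F\|_1$, so that $\|FQ\|\le\|F\|_1\|Q\|$.

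## II. Growth of Gram Determinants

This section concerns an infinite sequence of weighted points, at each of which some polynomial is much larger than at all the earlier points. Theorem 1 will show that the weights must then grow at a definite exponential rate. Two lemmas prepare the way.

Fix a vector $\boldsymbol m=(m_1,\dots,m_D)$ of positive integers, and put

$$a:=m_1\cdots m_D,\qquad\kappa:=2^D.$$

Let $\mathcal P(\boldsymbol m)$ be the space of complex polynomials on $\mathbb C^D$ whose degree in the $\alpha$th variable is *less than* $m_\alpha$ for each $\alpha$. Then $\mathcal P(\boldsymbol m)$ has dimension $a$ and $\mathcal P(2\boldsymbol m)$ has dimension $\kappa a$. Let $\boldsymbol v(z;\boldsymbol m)$ be the vector of conjugated monomials, so that $Q\in\mathcal P(\boldsymbol m)$ with coefficient vector $\boldsymbol q$ satisfies $Q(z)=\boldsymbol v(z;\boldsymbol m)^{\mathrm H}\boldsymbol q$.

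For a positive definite matrix $\boldsymbol S$ and $\nu\ge0$, we recall that

$$\boldsymbol v^{\mathrm H}\boldsymbol S^{-1}\boldsymbol v=\max_{\boldsymbol q\ne\boldsymbol 0}\frac{|\boldsymbol v^{\mathrm H}\boldsymbol q|^2}{\boldsymbol q^{\mathrm H}\boldsymbol S\boldsymbol q},\qquad\det(\boldsymbol S+\nu\boldsymbol v\boldsymbol v^{\mathrm H})=(1+\nu\,\boldsymbol v^{\mathrm H}\boldsymbol S^{-1}\boldsymbol v)\det\boldsymbol S. \tag{5}$$

We also use Fischer's inequality [19]: the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks.

Given points $z_1,\dots,z_t\in\mathbb C^D$, masses $\nu_s\ge0$, weights $w_s>0$ and a number $\eta>0$, define

$$\begin{aligned}\boldsymbol S&:=\boldsymbol I+\sum_{s=1}^t\nu_s\,\boldsymbol v(z_s;\boldsymbol m)\boldsymbol v(z_s;\boldsymbol m)^{\mathrm H},\\ \boldsymbol H&:=\eta\boldsymbol I+\sum_{s=1}^t\nu_sw_s\,\boldsymbol v(z_s;2\boldsymbol m)\boldsymbol v(z_s;2\boldsymbol m)^{\mathrm H},\end{aligned} \tag{6}$$

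and

$$A(z):=\boldsymbol v(z;\boldsymbol m)^{\mathrm H}\boldsymbol S^{-1}\boldsymbol v(z;\boldsymbol m),\qquad B(z):=\boldsymbol v(z;2\boldsymbol m)^{\mathrm H}\boldsymbol H^{-1}\boldsymbol v(z;2\boldsymbol m). \tag{7}$$

Both functions are strictly positive, because one entry of $\boldsymbol v$ equals 1.

**Lemma 1:** Suppose that $\eta$ and all the $w_s$ are at most $w$, and that every coordinate of every $z_s$ has modulus at most $\rho$, where $\rho\ge1$. Then

$$\det\boldsymbol H\le\big(w\rho^{2(m_1+\dots+m_D)}\big)^{\kappa a}(\det\boldsymbol S)^\kappa.$$

*Proof.* The monomials of $\mathcal P(2\boldsymbol m)$ fall into $\kappa$ groups. Each group consists of the monomials of $\mathcal P(\boldsymbol m)$ multiplied by one monomial $z^{\boldsymbol e}$ with $e_\alpha\in\{0,m_\alpha\}$. The corresponding diagonal block of $\boldsymbol H$ is

$$\eta\boldsymbol I+\sum_s\nu_sw_s|z_s^{\boldsymbol e}|^2\,\boldsymbol v(z_s;\boldsymbol m)\boldsymbol v(z_s;\boldsymbol m)^{\mathrm H}\preceq w\rho^{2(m_1+\dots+m_D)}\boldsymbol S.$$

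Now apply Fischer's inequality. **Q.E.D.**

**Lemma 2:** Let $F$ be a polynomial of degree at most $\boldsymbol m$. If $\eta\|F\|_1^2\le c$ and $w_s|F(z_s)|^2\le c$ for $s=1,\dots,t$, then

$$|F(z)|^2A(z)\le c\,B(z)\qquad\text{for all }z\in\mathbb C^D.$$

*Proof.* If $Q\in\mathcal P(\boldsymbol m)$, then $FQ\in\mathcal P(2\boldsymbol m)$. The first identity in (5), applied to $\boldsymbol H$, gives

$$|F(z)Q(z)|^2\le B(z)\Big(\eta\|FQ\|^2+\sum_s\nu_sw_s|F(z_s)Q(z_s)|^2\Big)\le c\,B(z)\,\boldsymbol q^{\mathrm H}\boldsymbol S\boldsymbol q.$$

Divide by $\boldsymbol q^{\mathrm H}\boldsymbol S\boldsymbol q$ and maximize over $\boldsymbol q\neq\boldsymbol 0$. **Q.E.D.**

In the following theorem the constants hidden in $O(\cdot)$ may depend on anything except $t$. They do not appear in the conclusion, and this is why our later bounds are independent of the mask.

**Theorem 1:** For $t=1,2,\dots$, let $z_t\in\mathbb C^D$, let $w_t>0$, and let $F_t$ be a polynomial of degree at most $\boldsymbol m$ with $c_t:=w_t|F_t(z_t)|^2>0$. Suppose that for some $\Gamma>1$,

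$$w_s|F_t(z_s)|^2\le c_t/\Gamma\qquad\text{for all }s<t. \tag{8}$$

Suppose also that $|z_t|=O(t)$, that $\|F_t\|_1^2=O(c_t)$, and that $w_t=O(e^{\gamma t})$ for some $\gamma\ge0$. Then

$$\kappa a\gamma\ge\log(1+\Gamma\tau)-\kappa\log(1+\tau)\qquad\text{for all }\tau>0. \tag{9}$$

In particular, if $\Gamma=7\kappa$, then $\kappa a\gamma\ge1$.

*Proof.* Choose $\eta>0$ so that $\eta\|F_t\|_1^2\le c_t/\Gamma$ for all $t$. Let $\boldsymbol S_t$, $\boldsymbol H_t$, $A_t$ and $B_t$ be given by (6) and (7) for the first $t$ points, with the masses defined recursively by

$$\nu_t:=\tau/A_{t-1}(z_t).$$

By (5), $\det\boldsymbol S_t=(1+\tau)^t$. Apply Lemma 2 to the first $t-1$ points, with $F=F_t$, $c=c_t/\Gamma$ and $z=z_t$. This gives $w_tB_{t-1}(z_t)\ge\Gamma A_{t-1}(z_t)$, and hence $\nu_tw_tB_{t-1}(z_t)\ge\Gamma\tau$. By (5) again,

$$\det\boldsymbol H_t\ge\eta^{\kappa a}(1+\Gamma\tau)^t.$$

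On the other hand, Lemma 1 with $w=O(e^{\gamma t})$ and $\rho=O(t)$ yields

$$\log\det\boldsymbol H_t\le\kappa a\gamma t+\kappa t\log(1+\tau)+O(\log t).$$

Dividing by $t$ and letting $t\to\infty$ proves (9). For $\Gamma=7\kappa$ and $\tau=1/\kappa$, the right side of (9) is at least $\log8-1>1$. **Q.E.D.**

## III. Counting Successive Overshoots

We next bound the length of a finite list of trigonometric polynomials in which each member overshoots at a new frequency. Lemma 3 handles large overshoots. Small ones are the subject of Theorem 2, and for these we will first replace the width of the mask by an algebraic function of low degree.

**Lemma 3:** Let $\Gamma_0:=7\cdot2^d$. For $i=1,\dots,N$, let $\theta_i\in\mathbb T^d$, $W_i>0$ and $P_i\in\mathcal T(\boldsymbol n)$. Suppose that $|P_i(\theta_i)|=W_i$ and

$$|P_i(\theta_k)|\le W_k/\sqrt{\Gamma_0}\ \text{ for }k<i,\qquad|P_i(\theta_k)|\le3W_k\ \text{ for all }i,k. \tag{10}$$

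Then $N\le4^d\log(9\Gamma_0)\,\Pi$.

*Proof.* Take $D=d$ and $\boldsymbol m=2\boldsymbol n$, so that $\kappa a=4^d\Pi$. For $t=\ell N+i$ with $\ell\ge0$ and $1\le i\le N$, put

$$z_t=e^{\mathrm j\theta_i},\qquad F_t=\tilde P_i,\qquad w_t=(9\Gamma_0)^\ell/W_i^2.$$

Then $c_t=(9\Gamma_0)^\ell$. Let $s=\ell'N+k<t$. Inequality (8) with $\Gamma=\Gamma_0$ follows from the first part of (10) when $\ell'=\ell$, and from the second part when $\ell'<\ell$. The growth conditions of Theorem 1 hold with $\gamma=\log(9\Gamma_0)/N$, and $\kappa a\gamma\ge1$ is the claimed bound. **Q.E.D.**

**Lemma 4:** Let $\theta_1,\dots,\theta_N\in\mathbb T^d$ and $W_1,\dots,W_N>0$. Let $\mathcal Q\subset\mathcal T(\boldsymbol n)$ be a finite set whose members satisfy $|P(\theta_k)|\le W_k$ for all $k$. Then there are strictly positive $A\in\mathcal T(2\boldsymbol n)$ and $B\in\mathcal T(4\boldsymbol n)$ such that $E:=\sqrt{B/A}$ satisfies

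$$|P|\le E\ \text{ on }\mathbb T^d\text{ for all }P\in\mathcal Q,\qquad E(\theta_k)\le\sqrt{2^d+1}\;W_k\ \text{ for all }k.$$

*Proof.* In (6), take $D=d$, $\boldsymbol m=2\boldsymbol n$, $z_k=e^{\mathrm j\theta_k}$ and $w_k=W_k^{-2}$. Choose $\eta>0$ with $\eta\|\tilde P\|_1^2\le1$ for all $P\in\mathcal Q$. For any masses, the functions (7) at $z=e^{\mathrm j\theta}$ are positive trigonometric polynomials of the required degrees. Lemma 2 with $c=1$ gives $|P|\le E$.

To choose the masses, consider

$$\Phi(\boldsymbol\nu):=\log\det\boldsymbol H-(\kappa+1)\log\det\boldsymbol S,\qquad\boldsymbol\nu\in[0,\infty)^N.$$

By Lemma 1, $\Phi\le\text{const}-\log\det\boldsymbol S$. Since $\det\boldsymbol S\ge1+\mathrm{tr}(\boldsymbol S-\boldsymbol I)\ge1+\sum_k\nu_k$, the function $\Phi$ tends to $-\infty$ as $|\boldsymbol\nu|\to\infty$, and so it attains its maximum. At a maximizer, increasing $\nu_k$ cannot increase $\Phi$. Therefore

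$$\frac{\partial\Phi}{\partial\nu_k}=w_kB(z_k)-(\kappa+1)A(z_k)\le0,$$

which is the second assertion. **Q.E.D.**

For overshoots of size $\delta$ we will add a height coordinate and apply a Chebyshev polynomial of degree $r$, where $r$ has order $\delta^{-1/2}$. The resulting polynomial space has dimension of order $r^{d+1}\Pi$, which is too large by a factor of $r$. We recover that factor by lowering the heights on each pass through the list. The logarithms of the weights then need to grow by only $O(1/r)$ per pass.

**Theorem 2:** Let $A\in\mathcal T(2\boldsymbol n)$ and $B\in\mathcal T(4\boldsymbol n)$ be strictly positive, let $E=\sqrt{B/A}$, and let $0<\delta\le1$. For $i=1,\dots,N$, let $\theta_i\in\mathbb T^d$ and $h_i=P_i/E$, where $P_i\in\mathcal T(\boldsymbol n)$ and $|P_i|\le E$. Suppose that the numbers $\Delta_{ik}:=h_k(\theta_k)-h_i(\theta_k)$ satisfy

$$\Delta_{ik}\ge\delta\ \text{ for }k<i,\qquad\Delta_{ik}\ge-6\delta\ \text{ for all }i,k. \tag{11}$$

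Then $N\le C_d'\,\Pi\,\delta^{-d/2}$, where $C_d':=7\cdot8^d(d+9)^{d+2}$.

*Proof.* We will apply Theorem 1 with $D=d+2$ and $\Gamma=7\cdot2^{d+2}$. Let

$$r:=\Big\lceil\frac{d+7}{2\sqrt\delta}\Big\rceil\le\frac{d+9}{2\sqrt\delta},\qquad\phi(x):=\frac{T_r\big(1-(x-\delta)/2\big)}{T_r(1+\delta/2)},$$

where $T_r$ is the Chebyshev polynomial of degree $r$. Then $\phi(0)=1$, and we claim that

$$\phi(x)^2\le e^{ru}/\Gamma\qquad\text{whenever }u\ge0\text{ and }\delta\le x\le2+u. \tag{12}$$

For the denominator, recall that $T_r(x)\ge\frac12(x+\sqrt{x^2-1})^r$ for $x\ge1$, and that $1+x\ge2^x$ on $[0,1]$. Hence

$$T_r(1+\delta/2)^2\ge\tfrac14(1+\sqrt\delta)^{2r}\ge2^{d+5}\ge\Gamma.$$

The argument of $T_r$ in the numerator lies in $[-u/2,1]$. If it is at least $-1$, the numerator has modulus at most 1. Otherwise we use $|T_r(x)|\le|2x|^r$ for $|x|\ge1$, which bounds the modulus by $u^r\le e^{ru/2}$. This proves (12).

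Denote the last two coordinates of $\mathbb C^{d+2}$ by $\xi$ and $y$. For $t=\ell N+i$ with $\ell\ge0$ and $1\le i\le N$, define

$$z_t:=\Big(e^{\mathrm j\theta_i},\ \sqrt{A(\theta_i)B(\theta_i)},\ h_i(\theta_i)-7\ell\delta\Big),\qquad w_t:=\frac{e^{7r\ell\delta}}{B(\theta_i)^{2r}}.$$

To define $F_t$, start from the Taylor expansion

$$B^r\,\phi\Big(y+7\ell\delta-\frac{\xi P_i}{B}\Big)=\sum_{p=0}^r\frac{\phi^{(p)}(y+7\ell\delta)}{p!}\,B^{r-p}(-P_i)^p\,\xi^p. \tag{13}$$

Replace $\xi^p$ by $(AB)^{\lfloor p/2\rfloor}\xi^{\,p\bmod2}$. This does not change the value at any $z_s$, because $\xi^2=AB$ there. The $p$th term now has degree in $\theta$ at most

$$\big(4(r-p)+p+6\lfloor p/2\rfloor\big)\boldsymbol n\le4r\boldsymbol n.$$

Multiplying by $e^{\mathrm j4r\boldsymbol n^{\mathrm T}\theta}$ therefore gives an algebraic polynomial $F_t$ in $(e^{\mathrm j\theta},\xi,y)$ of degree at most $\boldsymbol m:=(8r\boldsymbol n,1,r)$.

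Let $s=\ell'N+k\le t$, and put $u:=7(\ell-\ell')\delta$. At $z_s$ we have $\xi P_i/B=h_i(\theta_k)$, so that

$$w_s|F_t(z_s)|^2=e^{7r\ell'\delta}\,\phi(\Delta_{ik}+u)^2. \tag{14}$$

Taking $s=t$ gives $c_t=e^{7r\ell\delta}$. Now let $s<t$. Either $\ell'=\ell$ and $k<i$, or $u\ge7\delta$. In both cases (11) shows that $\Delta_{ik}+u\ge\delta$. Also $\Delta_{ik}\le2$, because the $h_i$ are bounded by 1. By (12), the right side of (14) is at most $e^{7r\ell'\delta+ru}/\Gamma=c_t/\Gamma$. Thus (8) holds.

Clearly $|z_t|=O(t)$. By (13), $\|F_t\|_1=O((1+\ell)^r)$, while $c_t$ grows exponentially in $\ell$. Finally, $w_t=O(e^{\gamma t})$ with $\gamma=7r\delta/N$. Since $\kappa a=4r(16r)^d\Pi$, Theorem 1 gives

$$N\le7r\delta\,\kappa a=28\,r^2\delta\,(16r)^d\,\Pi\le C_d'\,\Pi\,\delta^{-d/2}.$$

**Q.E.D.**

## IV. Discretization of the Mask

We now combine the three results of Section III. Fix a mask. A list of pairs $(R_i,\theta_i)\in\mathcal T(\boldsymbol n)\times\Omega$, $i=1,\dots,N$, is an *exchange sequence with tolerance $\epsilon$* if, for every $i$,

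$$V(R_i,\theta_k)=0\ \text{ for all }k<i,\qquad V(R_i,\theta_i)\ge\max\{\epsilon,\ V(R_i)/2\}. \tag{15}$$

The mask need not be feasible, and the $R_i$ need not optimize anything.

**Theorem 3:** There is a constant $C_d$, depending only on $d$, such that for every mask on $\mathbb T^d$ and every $0<\epsilon\le1$, every exchange sequence with tolerance $\epsilon$ has length at most $N^*(\epsilon)=C_d\,\Pi\,\epsilon^{-d/2}$.

*Proof.* We use the last polynomial $R_N$ as a reference. For $i<N$, put

$$P_i:=R_i-R_N,\qquad v_i:=V(R_i,\theta_i),\qquad W_i:=W(\theta_i).$$

For $k<N$, the value $R_N(\theta_k)$ lies between $L(\theta_k)$ and $U(\theta_k)$. Hence $|P_i(\theta_k)|\le(1+V(R_i,\theta_k))W_k$, and (15) gives, for $i,k<N$,

$$|P_i(\theta_i)|\ge v_iW_i,\qquad|P_i(\theta_k)|\le(1+2v_i)W_k,\qquad|P_i(\theta_k)|\le W_k\ \text{ if }k<i. \tag{16}$$

Consider first the indices $i<N$ with $v_i\ge\sqrt{\Gamma_0}$. Multiply each such $P_i$ by $W_i/|P_i(\theta_i)|$, which is at most $1/v_i$. By (16), the resulting sublist satisfies the hypotheses of Lemma 3. There are therefore at most $4^d\log(9\Gamma_0)\Pi$ such indices.

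Let $I$ be the set of the remaining indices $i<N$. Apply Lemma 4 to the polynomials and frequencies indexed by $I$, with the bounds $(1+2\sqrt{\Gamma_0})W_k$. For the resulting function $E$, put $\lambda_i:=E(\theta_i)/W_i$. Since $E(\theta_i)\ge|P_i(\theta_i)|$, we have

$$\epsilon\le v_i\le\lambda_i\le\Lambda:=\sqrt{2^d+1}\,\big(1+2\sqrt{\Gamma_0}\big)\qquad\text{for }i\in I.$$

Partition $I$ according to whether $R_i$ violates the upper or the lower bound at $\theta_i$, and according to the integers $p,q\ge0$ for which

$$v\le v_i<2v,\quad\lambda/2<\lambda_i\le\lambda,\qquad\text{where }v:=2^p\epsilon,\ \ \lambda:=2^{-q}\Lambda.$$

For a nonempty class, $\delta:=v/\lambda=2^{p+q}\epsilon/\Lambda$ is at most 1.

Take a class of upper violations, and let $h_i=P_i/E$. For $i$ and $k$ in the class, we have $R_k(\theta_k)=U(\theta_k)+v_kW_k$ and $R_i(\theta_k)\le U(\theta_k)+V(R_i,\theta_k)W_k$. Thus

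$$\Delta_{ik}=\frac{R_k(\theta_k)-R_i(\theta_k)}{E(\theta_k)}\ge\frac{v_k-V(R_i,\theta_k)}{\lambda_k}.$$

If $k<i$, the right side equals $v_k/\lambda_k\ge\delta$. In general $V(R_i,\theta_k)\le2v_i<4v$, so the right side is at least $-3v/\lambda_k\ge-6\delta$. Hence (11) holds, and by Theorem 2 the class has at most $C_d'\Pi\delta^{-d/2}$ members. For a class of lower violations, the same argument applies with $h_i=-P_i/E$.

Summing over the classes, we obtain

$$N\le1+4^d\log(9\Gamma_0)\,\Pi+2C_d'\,\Pi\Big(\frac\Lambda\epsilon\Big)^{d/2}\sum_{p,q\ge0}2^{-(p+q)d/2}.$$

The last sum equals $(1-2^{-d/2})^{-2}$, and the theorem follows. **Q.E.D.**

Call $X\subseteq\Omega$ an *$\epsilon$-grid* if every $R\in\mathcal T(\boldsymbol n)$ that meets the mask on $X$ has $V(R)\le\epsilon$.

**Corollary 1:** For $0<\epsilon\le1$, every mask has an $\epsilon$-grid with at most $N^*(\epsilon)$ frequencies. For $0<\epsilon<1/2$, there is also a set $X\subseteq\Omega$ of at most $N^*(\epsilon)$ frequencies such that (4) implies (1) for all $R\in\mathcal T(\boldsymbol n)$.

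*Proof.* Let $X$ be the set of frequencies of a longest exchange sequence with tolerance $\epsilon$. Suppose that $R$ meets the mask on $X$ and that $V(R)>\epsilon$. Since $V(R)$ is finite, some $\theta\in\Omega$ has $V(R,\theta)\ge\max\{\epsilon,V(R)/2\}$. Appending $(R,\theta)$ gives a longer sequence, which is a contradiction.

For the second assertion, take an $\epsilon$-grid for the mask with bounds $L+\epsilon W$ and $U-\epsilon W$. Its width is less than $W$, so a polynomial that violates it by at most $\epsilon$ satisfies (1). **Q.E.D.**

When the mask is tabulated on a finite set $\Omega$, this proof is constructive. To extend the current sequence, one tests for each $\theta\in\Omega$ whether some $R$ that meets the mask on $X$ has $V(R,\theta)\ge\epsilon$. If so, that $R$ is appended together with its worst frequency. Each step takes at most $2|\Omega|$ linear feasibility problems.

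The simplest mask already needs as many frequencies as any other, up to a factor that depends only on $d$.

**Theorem 4:** Let $\Omega=\mathbb T^d$, $L=0$, $U=1$ and $0<\epsilon\le1/3$, and put $M=\lfloor(3\epsilon)^{-1/2}\rfloor$. Then every $\epsilon$-grid has at least $M^d\Pi$ frequencies, and there is an exchange sequence with tolerance $\epsilon$ of length $M^d\Pi$.

*Proof.* Let $K_n(x):=(n+1)^{-1}\sum_{p=0}^ne^{-\mathrm jpx}$. We first show that

$$|K_n(x)|^2\le1-\tfrac13\min\{1,\ n|x|/\pi\}^2\qquad\text{for }|x|\le\pi. \tag{17}$$

If $|x|\le\pi/n$, the inequality $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$ gives

$$1-|K_n(x)|^2=\frac1{(n+1)^2}\sum_{p,q=0}^n\big(1-\cos((p-q)x)\big)\ge\frac{2x^2}{\pi^2}\cdot\frac{n(n+2)}6.$$

If $\pi/n<|x|\le\pi$, then $n\ge2$ and $|K_n(x)|\le1/\big(n\sin\frac{\pi}{2n}\big)\le1/\sqrt2$. Thus (17) holds in both cases.

Let $K(\theta)$ be the product of the functions $K_{n_\alpha}$ over the $d$ coordinates. Let $\Theta\subset\mathbb T^d$ be the lattice with spacing $2\pi/(Mn_\alpha)$ in coordinate $\alpha$. It has $M^d\Pi$ points, and the open boxes centred at these points with half-widths $\pi/(Mn_\alpha)$ are disjoint. By (17), for $\theta'\in\Theta$,

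$$|K(\theta-\theta')|^2\le1-\frac1{3M^2}\qquad\text{for }\theta\text{ outside the box centred at }\theta'. \tag{18}$$

The polynomial $R_{\theta'}(\theta):=|K(\theta-\theta')|^2/(1-1/(3M^2))$ therefore meets the mask outside that box. Its largest violation occurs at $\theta'$ and exceeds $1/(3M^2)\ge\epsilon$. Hence an $\epsilon$-grid must meet every box, and the pairs $(R_{\theta'},\theta')$, in any order, form an exchange sequence. **Q.E.D.**

## V. Applications

We consider in turn mask-constrained design, minimax design, and specifications that involve the phase.

### A. Filter and Beamformer Design

Suppose that an objective $J$ is to be minimized over a set $\mathcal F\subseteq\mathcal T(\boldsymbol n)$, subject to (1). Neither $J$ nor $\mathcal F$ need be convex. For instance, $\mathcal F$ may consist of the power spectra or beam patterns of quantized or sparse coefficient vectors, or it may express the intersymbol interference bound used in [1]. Starting from any finite $X\subseteq\Omega$, the exchange method repeats the following steps.

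1. Minimize $J$ over the members of $\mathcal F$ that meet the mask on $X$. If there are none, report infeasibility. (We assume that the minimum is otherwise attained.)
2. If the minimizer $R$ has $V(R)\le\epsilon$, return it.
3. Otherwise, add to $X$ a frequency $\theta$ with $V(R,\theta)\ge\max\{\epsilon,V(R)/2\}$. Other frequencies of $\Omega$ may be added as well, but none is removed.

The pairs $(R,\theta)$ from Step 3 satisfy (15). By Theorem 3, for $0<\epsilon\le1$ the method solves at most $N^*(\epsilon)+1$ subproblems. Each subproblem is a relaxation, so a report of infeasibility is correct, and a returned design has an objective value no greater than the true optimum.

If $\epsilon<1/2$ and the method is run on the tightened bounds in (4), a returned design satisfies (1) exactly. The floating masks $\zeta L\le R\le\zeta U$ of [1], in which $\zeta>0$ is a design variable, are covered by applying (2) and (15) to $R/\zeta$.

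The order of this step count is attained for a suitable finite $\mathcal F$. Take the polynomials $R_{\theta'}$ from Theorem 4, start with $X=\emptyset$ and add one frequency per step. Each step then eliminates only one member of $\mathcal F$.

*Example 1:* It is essential that Step 3 ranks frequencies by their relative violation. Let $d=n=1$, and let $\Omega=\{\theta_1,\dots,\theta_N\}$ with $1-\cos\theta_k=2^{-k}$. Put $L=0$, $U(\theta_k)=4^{-k}$ and $R_i(\theta)=2^{1-i}(1-\cos\theta)$. Then

$$R_i(\theta_k)-U(\theta_k)=4^{-i}x(2-x),\qquad\text{where }x=2^{i-k}.$$

Thus $R_i$ meets the mask at $\theta_1,\dots,\theta_{i-1}$, its largest *absolute* overshoot is at $\theta_i$, and $V(R_i,\theta_i)=1$. Since $N$ is arbitrary, ranking by absolute overshoot admits no bound that is independent of the mask. $\square$

*Example 2:* For an upper mask and a coarse tolerance, Theorem 1 gives a small constant. Let $d=1$ and let $U>0$. Suppose that $G_1,\dots,G_N$ are responses of order $n$, that $|G_i|^2\le U$ at $\theta_1,\dots,\theta_{i-1}$, and that $|G_i|^2/U$ attains a maximum of at least 2 at $\theta_i$. Rescale each $G_i$ so that this maximum is 1, and regard $G_i$ as a polynomial in $z=e^{-\mathrm j\theta}$. For $t=\ell N+i$, take

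$$z_t=e^{-\mathrm j\theta_i},\qquad F_t=G_i^4,\qquad w_t=16^\ell/U(\theta_i)^4.$$

Then (8) holds with $\Gamma=16$, and $\kappa a=8n$. Inequality (9) with $\tau=1$ gives $8n\log(16)/N\ge\log(17/4)>\log4$, so $N<16n$. Thus, when the worst frequency is added at each step, fewer than $16n$ additions bring the design within a factor of 2 in power (about 3 dB) of any upper mask. $\square$

### B. Weighted Chebyshev Design

Let $\Omega\subseteq\mathbb T^d$ be compact, and let $f$ and $w>0$ be continuous real functions on $\Omega$. Consider minimizing $e(R):=\max_\Omega w|f-R|$ over a set $\mathcal F\subseteq\mathcal T(\boldsymbol n)$. At step $i$, the first Remez algorithm [6] finds an $R_i\in\mathcal F$ that minimizes the error on the current finite set of frequencies, with value $e_i$. It then adds a frequency at which $e(R_i)$ is attained. We assume that the minimizers exist, as they do when $\mathcal F$ is a subspace.

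**Corollary 2:** Suppose that $e^*:=\inf_{\mathcal F}e>0$ and that $0<\epsilon\le1$. Then some step $i\le2N^*(\epsilon/2)+1$ has $e(R_i)\le(1+\epsilon)^2e_i$.

*Proof.* For $c>0$, consider the mask with bounds $f\pm c/w$. The steps with $e_i\le c$ and $e(R_i)\ge(1+\epsilon)c$ form an exchange sequence with tolerance $\epsilon/2$, so there are at most $N^*(\epsilon/2)$ of them. Apply this with $c=e^*$ and with $c=e^*/(1+\epsilon)$. Since $e_i\le e^*\le e(R_i)$, a step in neither family has $e(R_i)<(1+\epsilon)e^*$ and $e_i>e^*/(1+\epsilon)$. **Q.E.D.**

In one variable, a certified relative optimality gap of $\epsilon$ is therefore reached within $O(n/\sqrt\epsilon)$ steps, uniformly in $f$, $w$ and $\Omega$.

### C. Masks on Magnitude and Phase

Let $G(\theta)=\sum_{\boldsymbol 0\le\boldsymbol p\le\boldsymbol n}g_{\boldsymbol p}e^{-\mathrm j\boldsymbol p^{\mathrm T}\theta}$ have complex coefficients. A *disc mask* is a constraint

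$$|G(\theta)-G_0(\theta)|\le\rho(\theta)\qquad\text{for all }\theta\in\Omega, \tag{19}$$

where $G_0$ and $\rho$ are bounded and $\rho$ has a positive infimum. Here we call $X\subseteq\Omega$ an $\epsilon$-grid if (19) on $X$ implies $|G-G_0|\le(1+\epsilon)\rho$ on $\Omega$. When $G_0=0$, Corollary 1 applied to $R=|G|^2$ gives a grid of at most $N^*(\epsilon)$ frequencies. For real masks, an arbitrary centre did not change the exponent of $\epsilon$. For disc masks it does.

**Theorem 5:** For $0<\epsilon\le1$, every disc mask has an $\epsilon$-grid with at most $C_{d+1}\Pi\,(2/\epsilon)^{(d+1)/2}$ frequencies. For every $\boldsymbol n$ and $0<\epsilon\le1/24$, there is a disc mask for which every $\epsilon$-grid has at least $\lfloor(24\epsilon)^{-1/2}\rfloor^{d+1}\Pi$ frequencies.

*Proof.* The function $R(\theta,\psi):=\mathrm{Re}\big(e^{\mathrm j\psi}G(\theta)\big)$ is a real trigonometric polynomial of degree at most $(\boldsymbol n,1)$ on $\mathbb T^{d+1}$. Consider the mask on $\Omega\times\mathbb T$ with bounds $\mathrm{Re}\big(e^{\mathrm j\psi}G_0(\theta)\big)\pm\rho(\theta)$. For fixed $\theta$, the largest violation over $\psi$ is $\frac12\max\{|G-G_0|/\rho-1,\,0\}$. Hence the projection onto $\Omega$ of an $(\epsilon/2)$-grid for this mask is an $\epsilon$-grid for (19). Corollary 1 now gives the upper bound.

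For the lower bound, let $M=\lfloor(24\epsilon)^{-1/2}\rfloor$ and $\beta=1/(6M^2)\ge4\epsilon$. Define $K$ and $\Theta$ as in the proof of Theorem 4, with this $M$. For each $\theta\in\Theta$ and each $M$th root of unity $\sigma$, let

$$G_{\theta,\sigma}:=(1+\beta)\,\sigma\,K(\,\cdot-\theta).$$

For a second such pair $(\theta',\sigma')$, consider the quantity $|G_{\theta,\sigma}(\theta')+\sigma'|$.

- If the pairs coincide, it equals $2+\beta>2(1+\epsilon)$.
- If $\theta'\ne\theta$, then (18) gives $|G_{\theta,\sigma}(\theta')|^2\le(1+\beta)^2(1-2\beta)<1$, so it is less than 2.
- If $\theta'=\theta$ and $\sigma'\ne\sigma$, it is at most $\beta+2\cos(\pi/M)\le\beta+2-4/M^2<2$.

These finitely many inequalities are strict. We may therefore choose distinct frequencies $\omega_{\theta',\sigma'}$, each close to $\theta'$, such that they remain true when $G_{\theta,\sigma}$ is evaluated at $\omega_{\theta',\sigma'}$ instead of $\theta'$. Let $\Omega$ consist of these $M^{d+1}\Pi$ frequencies, and put $G_0(\omega_{\theta',\sigma'})=-\sigma'$ and $\rho=2$. Then $G_{\theta,\sigma}$ satisfies (19) everywhere except at $\omega_{\theta,\sigma}$, where it exceeds the tolerance. Hence no frequency can be omitted from an $\epsilon$-grid. **Q.E.D.**

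For $d=1$, the worst-case grid size thus has order $n/\sqrt\epsilon$ for a magnitude mask and $n/\epsilon$ for a disc mask.

## VI. Concluding Remarks

When violations are measured relative to the local width, no mask of the form (1) needs more frequencies than a flat one, up to a factor that depends only on $d$. An exchange method that keeps its frequencies stops within the same number of steps. These results complement the LMI formulation of [1], which is exact but grows with the number of pieces of the mask. By a cosine substitution in each variable, our upper bounds also hold for real algebraic polynomials on bounded subsets of $\mathbb R^d$.

The results have three limitations. First, the proof of Theorem 3 gives $C_1\approx5\times10^6$, so (3) is an order of growth and not a practical rule for sizing grids. The algorithms never use this constant, and Example 2 suggests that its best value is far smaller. Second, our lower bound on the number of exchange steps uses a nonconvex design set, and we do not know whether convex design problems can attain it. Third, the analysis does not cover methods that discard frequencies, such as the second Remez algorithm.
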